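\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}
\newtheorem{exam}[theo]{Example}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Uad}{U_{\textup{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle\xi\rangle}

\title{Tikhonov regularization with box constraints and smooth data:\\
the critical degree of ill-posedness is one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract:}
We study Tikhonov regularization of box-constrained linear tracking problems,
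on bounded convex domains and with Lipschitz bounds, without any source or measure condition.
For operators of convolution type which smooth by exactly $\beta$ derivatives,
smooth data guarantee an algebraic convergence rate for every such operator if and only if $\beta\le1$.
For $\frac12<\beta<1$, the best $L^2$ rate valid in the whole class is $\alpha^{(1-\beta)/(2\beta)}$.
For each $\beta>1$, convergence can be arbitrarily slow, even for scalar convolutions on an interval.
In the critical case $\beta=1$ the exponent depends on the operator.
Its proof needs only Sobolev estimates and a G\aa rding inequality.
It therefore also applies to the wave equation on smooth convex domains of any dimension,
with impulsive or piecewise constant controls on a fixed time grid
and tracking of the displacement or the velocity, respectively.}

\section{Introduction}

Let $\Omega\subset\R^d$ be bounded, open and convex, and let $T$ be a bounded, injective linear operator
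from $U:=L^2(\Omega,\R^m)$ to a Hilbert space $H$. For $z\in H$ and $\alpha\ge0$ consider
\begin{equation}\label{P}\tag{$\mathbb P_\alpha$}
\min_{u\in\Uad}\ \frac12\norm{Tu-z}_H^2+\frac\alpha2\norm u_U^2,
\qquad \Uad:=\{u\in U\mid a\le u\le b\text{ a.e.}\}.
\end{equation}
The bounds are Lipschitz continuous, with $a<b$ componentwise on $\bar\Omega$.
We write $\bar u_\alpha$ for the solution and $\bar y_\alpha:=T\bar u_\alpha$ for its state.
Our subject is the pair of estimates
\begin{equation}\label{rate}\tag{$R_\kappa$}
\norm{\bar u_\alpha-\bar u_0}_U\le C\alpha^{\kappa/2},\qquad
\norm{\bar y_\alpha-\bar y_0}_H\le C\alpha^{(1+\kappa)/2}.
\end{equation}

For $\kappa\le1$, von Daniels \cite[Theorem 11]{vD} proved \eqref{rate} under the source-measure condition of \cite{WW}.
Conditions of this kind, or growth conditions at the minimizer, also underlie
the work on nonlinear equations in \cite{PW,DJV,FJ}.
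The theory of constrained inverse problems relies on projected or variational source conditions \cite{Neu,FH}.
All these hypotheses concern the unknown solution.
Without constraints they can be dispensed with,
because the smoothness of $z$ and the smoothing order of $T$ determine a rate \cite{Nat}.
We ask whether this remains true with box constraints, and we do not assume that $z$ is attainable.

Controls are always extended by zero to $\R^d$, and $\jx:=(1+\abs\xi^2)^{1/2}$.

\begin{defi}
A \emph{symbol of degree} $\beta>0$ is a measurable function $G$ on $\R^d$ with values in the Hermitian
$m\times m$ matrices such that $G(-\xi)=\overline{G(\xi)}$ and, for some $c,C>0$,
\begin{equation}\label{symb}
c\jx^{-2\beta}\le G(\xi)\le C\jx^{-2\beta}.
\end{equation}
We call $T$ \emph{of convolution type with degree} $\beta$ if
$\norm{Tu}_H^2=\int\hat u^*G\hat u\,d\xi$ for such a symbol and all $u\in U$.
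\end{defi}

No smoothness of $G$ is required, so $T^*T$ may transport singularities.
The following two hyperbolic problems illustrate why this generality is useful.

\begin{exam}[Located control of a string]\label{ex:string}
Let $\Omega=(0,T_e)$, let $g_1\in L^2(\R)$ be even, and let
$y_{tt}-y_{xx}=u(t)g_1(x)$ in $\Omega\times\R$ with zero initial data.
Put $Tu:=(y_t,y_x)(T_e)\in L^2(\R)^2$.
The functions $(y_t\pm y_x)(T_e)$ are copies of $g_1*u$ up to translation and reflection.
Hence $T$ is of convolution type whenever $G=\abs{\hat g_1}^2$ fulfills \eqref{symb}.
Every scalar symbol on $\R$ of degree $\beta>\frac12$ arises in this way.
\end{exam}

\begin{exam}[Distributed control of waves on a time grid]\label{ex:wave}
Let $\partial\Omega$ be smooth and fix $0=t_1<\dots<t_{m+1}=T_e$.
Let $y_{tt}-\Delta y=F$ in $(0,T_e)\times\Omega$, with zero initial and Dirichlet data,
and let $H=L^2((0,T_e)\times\Omega)$. We consider two cases.
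\begin{enumerate}
\item (Impulsive controls) $F=\sum_j\delta_{t_j}(t)u_j(x)$ and $Tu:=y$.
\item (Piecewise constant controls) $F=\sum_j\chi_{(t_j,t_{j+1})}(t)u_j(x)$ and $Tu:=y_t$.
\end{enumerate}
\end{exam}

Table~\ref{tab} gives the answer for operators of convolution type.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c}
\hline
degree & $T^*z$ in & \eqref{rate} holds with & limitation within the class\\\hline
$0<\beta<\frac12$ & $H^{1+\beta}(\Omega)$ & $\kappa=1$ & not studied\\
$\beta=\frac12$ & $H^{3/2}(\Omega)$ & every $\kappa<1$ & not studied\\
$\frac12<\beta<1$ & $H^{1+\beta}(\Omega)$ & $\kappa=(1-\beta)/\beta$ & no larger $\kappa$ works for all $T$\\
$\beta=1$ & $H^{2+\kappa}(\Omega)$ & $0<\kappa\le\kappa_0(T)$ & no fixed $\kappa>0$ works for all $T$\\
$\beta>1$ & $C^\infty(\bar\Omega)$ & no $\kappa>0$ in general & arbitrarily slow convergence\\\hline
\end{tabular}
\caption{Summary of Theorems~\ref{T:sub}, \ref{T:crit} and \ref{T:neg}.}\label{tab}
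\end{table}

The \textbf{second section} reduces \eqref{rate} to fractional Sobolev regularity of $\bar u_0$.
In the \textbf{third section} we obtain this regularity for $\beta<1$ by difference quotients.

For $\beta=1$ that method yields only $\bar u_0\in L^2$.
The \textbf{fourth section} treats this critical case.
The main step is Lemma~\ref{L:key}: the sign information contained in the projection formula
survives slightly more than one differentiation, up to a small error.

The \textbf{fifth section} constructs the counterexamples.
The \textbf{last section} applies the critical case to Example~\ref{ex:wave}
and to the heat equation with a located control.

Two limits of scope should be stated.
The operators in the counterexamples are built for the purpose.
They show that the smoothing order alone cannot give a rate,
but they decide nothing about a particular operator of higher degree, such as that of the Poisson equation.
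Also, distributed controls of the wave equation with arbitrary time dependence are not covered.

\section{First results}

We use $\hat v(\xi)=\int e^{-ix\cdot\xi}v\,dx$ and normalize $d\xi$ so that Plancherel's formula carries no constant.
Put $\Lambda:=(1-\Delta)^{1/2}$ and $\norm v_s:=\norm{\Lambda^sv}_{L^2(\R^d)}$.
Norms and scalar products without index are those of $L^2$.

We need three standard facts. Multiplication by $\chi_\Omega$ is bounded on $H^s(\R^d)$ for $\abs s<\frac12$ \cite{Str}.
For $0\le s<\frac12$ we have $H^s(\Omega)=[L^2(\Omega),H^1_0(\Omega)]_s$.
There is an extension operator $E:H^s(\Omega)\to H^s(\R^d)$ which is bounded for all $s\ge0$.
For the last two facts see \cite{McL,Ste}.

Set $f:=T^*z$ and $q_\alpha:=f-T^*T\bar u_\alpha$. In the notation of \cite{vD}, $q_\alpha=-B^*\bar p_\alpha$.
We recall the following from \cite[Section 2]{vD}, to be read componentwise.
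A control $u\in\Uad$ solves the limit problem if and only if $q=f-T^*Tu$ fulfills
\begin{equation}\label{opt0}
u=b\ \text{ a.e. where }q>0,\qquad u=a\ \text{ a.e. where }q<0.
\end{equation}
For $\alpha>0$ one has
\begin{gather}
\bar u_\alpha=\max(a,\min(b,q_\alpha/\alpha)),\label{proj}\\
\norm{\bar y_\alpha-\bar y_0}_H^2+\alpha\norm{\bar u_\alpha-\bar u_0}^2\le\alpha(\bar u_0,\bar u_0-\bar u_\alpha),\label{basic}
\end{gather}
and $\bar u_\alpha\to\bar u_0$ in $U$ as $\alpha\to0$.

The next lemma is the usual interpolation argument in Hilbert scales.

\begin{lemm}\label{L:rate}
Let $T$ be of convolution type with degree $\beta$, or let $\beta=1$ and
$\norm v_{H^{-1}(\Omega)}\le C\norm{Tv}_H$ on $U$.
Suppose $\bar u_0\in H^\sigma(\Omega)$ with $0<\sigma\le\beta$ and $\sigma<\frac12$.
Then \eqref{rate} holds with $\kappa=\sigma/\beta$.
If $\bar u_0$ is bang-bang, then also $\norm{\bar u_\alpha-\bar u_0}_{L^1}\le C\alpha^\kappa$.
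\end{lemm}
\begin{proof}
Let $v:=\bar u_\alpha-\bar u_0$ and $X^2:=\norm{Tv}_H^2+\alpha\norm v^2$.
In both cases interpolation gives, for $\phi\in H^\sigma(\Omega)$,
\[
\abs{(\phi,v)}\le C\norm\phi_\sigma\norm v^{1-\kappa}\norm{Tv}_H^\kappa\le C\norm\phi_\sigma\,\alpha^{-(1-\kappa)/2}X .
\]
With $\phi=\bar u_0$, \eqref{basic} yields $X\le C\alpha^{(1+\kappa)/2}$, which is \eqref{rate}.
In the bang-bang case take $\phi=(a+b-2\bar u_0)/(b-a)\in H^\sigma(\Omega)$, for which $(\phi,v)=\norm v_{L^1}$.
\end{proof}

\section{Convergence rates for degree below one}

Here we use difference quotients, a classical tool for variational inequalities \cite{Bre}.

\begin{theo}\label{T:sub}
Let $T$ be of convolution type with degree $\beta<1$, and let $T^*z\in H^{1+\beta}(\Omega)$.
\begin{enumerate}
\item If $\beta>\frac12$, then $\bar u_0\in H^{1-\beta}(\Omega)$ and \eqref{rate} holds with $\kappa=(1-\beta)/\beta$.
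\item If $\beta\le\frac12$, then $\bar u_0\in H^\sigma(\Omega)$ for all $\sigma<\frac12$.
Moreover, \eqref{rate} holds for all $0<\kappa<1$, and also for $\kappa=1$ if $\beta<\frac12$.
\end{enumerate}
\end{theo}
\begin{proof}
Let $u:=\bar u_0$ and $q:=Ef-G(D)u$. After extending $a$ and $b$ by zero, \eqref{opt0} holds on all of $\R^d$.
Fix a coordinate direction $e_i$ and $0<h\le1$. Put $\delta v:=v(\cdot+he_i)-v$ and $\rho:=\abs{\delta a}+\abs{\delta b}$.

Consider one component and two points with $q(x')>q(x)$.
Either $q(x')>0$, and then $u(x')-u(x)\ge b(x')-b(x)$.
Or $q(x)<0$, and then $u(x')-u(x)\ge a(x')-a(x)$.
Hence $\delta u\cdot\delta q\ge-\rho\abs{\delta q}$ almost everywhere.

Let $\theta=1$ if $\beta>\frac12$, and let $\frac12\le\theta<\frac12+\beta$ otherwise.
On each line parallel to $e_i$, the function $\rho$ is bounded and has integral at most $Ch$.
Its $L^{1/\theta}$ norm on the line is therefore at most $Ch^\theta$, and it vanishes if the line misses $\Omega$.
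Since $H^\beta(\R)$ embeds into the dual of $L^{1/\theta}(\R)$, integration over these lines gives
\[
(\delta u,\delta q)\ge-Ch^\theta\norm{\delta q}_\beta .
\]
With $X:=\norm{\delta u}_{-\beta}$ we have $\norm{\delta q}_\beta\le C(h+X)$ and $(\delta u,\delta q)\le ChX-cX^2$.
Consequently $X\le Ch^\theta$.
This implies $u\in H^\sigma$ for $\sigma<\theta-\beta$, and $u\in H^{1-\beta}$ if $\theta=1$.
Now apply Lemma~\ref{L:rate}.
\end{proof}

\begin{rema}\upshape
The source-measure condition may fail under these hypotheses.
Take $\Omega=(-1,1)$, bounds $\pm1$, and $T=\Lambda^{-\beta}$ with $\frac12<\beta<1$.
Let $q\in C_c^\infty(\R)$ equal $\sign(x)e^{-1/\abs x}$ on $\Omega$, and put $z:=\Lambda^\beta q+T\sign$.
Then $\bar u_0=\sign$, $q_0=q$ and $T^*z\in H^{1+\beta}(\Omega)$.
If the measure condition holds on a set $A$, then $A^c$ has positive measure on both sides of $0$
in every neighborhood of $0$. The source condition cannot hold there, since the range of $T^*$ consists of continuous functions.

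Nevertheless, $\norm{\bar u_\alpha-\bar u_0}_{L^1}+\norm{q_\alpha-q_0}_{L^\infty}=O(\alpha^\kappa)$ with $\kappa=(1-\beta)/\beta$.
So the converse result \cite[Theorem 13]{vD} does not extend to any $\kappa\in(0,1)$.
\end{rema}

\section{Convergence rates for degree one}

In the critical case we can drop translation invariance.

\begin{assu}\label{A}
There is $s_0\in(0,\frac12)$ such that, for all $v\in U$,
\begin{enumerate}
\item $\norm v_{H^{-1}(\Omega)}\le C\norm{Tv}_H$,
\item $\norm{T^*Tv}_{H^{2+s}(\Omega)}\le C\norm v_s$ for $\abs s\le s_0$,
\item $(-\Delta T^*Tv,v)\ge c\norm v^2-C\norm v_{-s_0}^2$ with $c>0$.
\end{enumerate}
\end{assu}

By Plancherel's formula, every operator of convolution type with degree one fulfills this assumption.

We begin with two lemmas on the real line.
For continuous $w$ and $I=[x,x+h]$, let $\eta_h(x)$ be the maximum on $I$ of the distance
between $w$ and its affine interpolant at the endpoints.
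Let $\zeta_h(x):=\max_I\abs w$ if $w$ has a zero in $I$, and $\zeta_h(x):=0$ otherwise.
The following bound for $\eta_h$ is of the type proved in \cite{Dor}.
The bound for $\zeta_h$ is a form of the Hardy inequality used by Bourdaud and Meyer \cite{BM} to study $w\mapsto\abs w$.
We give a proof because we need a constant that is uniform in $s$.

\begin{lemm}\label{L:hardy}
There is an absolute constant $C$ such that, for $1\le s\le\frac54$ and $w\in H^s(\R)$,
\[
\int_0^\infty\big(\norm{\eta_h}^2+\norm{\zeta_h}^2\big)h^{-2s}\,\frac{dh}h\le C\norm w_s^2 .
\]
\end{lemm}
\begin{proof}
We have the elementary bounds
\begin{equation}\label{elem}
\norm{\eta_h}\le h^2\norm{w''},\qquad
\int_\R\max_{[x,x+h]}\abs w^2\,dx\le\norm w^2+2h\norm w\norm{w'} .
\end{equation}
Let $w_j$, $j\ge0$, be the part of $w$ with frequencies $2^j\le\jx<2^{j+1}$.
As $\eta_h$ is sublinear in $w$, applying \eqref{elem} to each $w_j$ gives
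\[
h^{-s}\norm{\eta_h}\le C\sum_j\min\big((2^jh)^{3/4},(2^jh)^{-1/2}\big)\,2^{js}\norm{w_j}.
\]
The claim for $\eta_h$ follows by Schur's test.

For $\zeta_h$, let $K\ge2$, $J=[y,y+Kh]$ and $\eta:=\eta_{Kh}(y)$.
Let $p$ be the slope of the interpolant on $J$. If $[x,x+h]\subset J$, then $\zeta_h(x)\le\abs ph+2\eta$.
In the case $\abs ph\le\eta$ this gives $\zeta_h(x)\le3\eta$.

In the case $\abs ph>\eta$, the zeros of $w$ in $J$ lie in an interval of length $2\eta/\abs p<2h$.
Thus $\zeta_h(x)\ne0$ only for a set of such $x$ of measure at most $3h$.
For these $x$ we have $\zeta_h(x)\le3\abs ph\le6\zeta_{Kh}(y)/K$. In both cases,
\[
\int_y^{y+(K-1)h}\zeta_h^2\,dx\le9Kh\,\eta_{Kh}(y)^2+108\,hK^{-2}\zeta_{Kh}(y)^2 .
\]
Integration over $y$ yields
\[
\norm{\zeta_h}^2\le18\norm{\eta_{Kh}}^2+216K^{-3}\norm{\zeta_{Kh}}^2 .
\]
Multiply by $h^{-2s-1}$ and integrate over $h>\delta>0$. The integrals are finite by \eqref{elem}.
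The last term acquires the factor $216K^{2s-3}\le216K^{-1/2}$, so it can be absorbed for a large absolute $K$.
Finally let $\delta\to0$.
\end{proof}

If $w\,u'\ge0$, then $(u,-w')\ge0$. The next lemma shows that this inequality
almost persists in the scalar product of $H^\eps$.

\begin{lemm}\label{L:key}
Let $0<\eps\le\frac18$, let $w\in H^{1+\eps}(\R)$, and let $u\in BV(\R)$ have compact support.
Suppose $Du=\mu+\nu$ with finite measures $\mu,\nu$ such that $w\mu\ge0$. Then, with an absolute constant $C$,
\[
(\Lambda^\eps u,-\Lambda^\eps w')\ge-C\big(\sqrt\eps\,\norm u_\eps+\abs\nu(\R)\big)\norm w_{1+\eps}.
\]
\end{lemm}
\begin{proof}
\emph{A local estimate.} For $I=[x,x+h]$ let $u_I$ be the mean of $u$ on $I$, and put
\[
Q_h(x):=-\int_I(u-u_I)w',\qquad o_h(x):=\abs{u(x)-u_I}+\abs{u(x+h)-u_I}.
\]
We disregard the countably many $x$ for which an endpoint of $I$ is an atom of $\mu$ or $\nu$.
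If $w$ has a zero in $I$, integration by parts and $w\mu\ge0$ give
$Q_h\ge-(o_h+\abs\nu(I))\zeta_h$.

If $w$ has no zero in $I$, then $\mu$ has one sign on $I$, so $\abs{Du}(I)\le o_h+2\abs\nu(I)$.
Subtracting the affine interpolant from $w$ does not change $Q_h$.
Integration by parts therefore gives $\abs{Q_h}\le\abs{Du}(I)\eta_h$. In both cases,
\begin{equation}\label{local}
Q_h\ge-\big(o_h+2\abs\nu(I)\big)(\eta_h+\zeta_h).
\end{equation}

\emph{Summation over scales.} With $S(t):=(2\sin(t/2)/t)^2$, Plancherel's formula gives
\[
\frac1h\int_\R Q_h\,dx=\big((1-S(hD))u,-w'\big).
\]
Define $m_\eps(\xi):=1+2\eps\int_0^1(1-S(h\xi))h^{-1-2\eps}dh$. Then
\begin{equation}\label{repr}
(m_\eps(D)u,-w')=\int w\,dDu+2\eps\int_0^1h^{-2-2\eps}\int_\R Q_h\,dx\,dh .
\end{equation}
Replacing $1-S(h\xi)$ by the indicator function of $\{h\jx>1\}$ turns $m_\eps$ into $\jx^{2\eps}$.
For $h\le1$ these two functions differ by at most $C\min(h\jx,1/(h\jx))^2$.
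Thus $\abs{m_\eps-\jx^{2\eps}}\le C\eps\jx^{2\eps}$, and the left side of \eqref{repr} differs from
$(\Lambda^\eps u,-\Lambda^\eps w')$ by at most $C\eps\norm u_\eps\norm w_{1+\eps}$.

The first term on the right of \eqref{repr} is at least $-\abs\nu(\R)\norm w_{L^\infty}$.
In the second we insert \eqref{local}.
Since $\int\abs\nu(I)\,dx=h\abs\nu(\R)$ and $\eta_h+\zeta_h\le3\sqrt h\,\norm{w'}$,
the part containing $\nu$ is bounded by $C\abs\nu(\R)\norm{w'}$.
For the other part, the bound $\norm{o_h}^2\le C\int\min(1,h\abs\xi)^2\abs{\hat u}^2d\xi$ implies
\[
\int_0^1\norm{o_h}^2h^{-2\eps}\,\frac{dh}h\le\frac C\eps\norm u_\eps^2 .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{L:hardy} with $s=1+\eps$,
\[
2\eps\int_0^1h^{-2-2\eps}\norm{o_h}\norm{\eta_h+\zeta_h}\,dh\le C\sqrt\eps\,\norm u_\eps\norm w_{1+\eps}.\qedhere
\]
\end{proof}

We also need the perturbation principle behind the theorem of \v Sne\u\i berg \cite{Sne}.

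\begin{lemm}\label{L:conj}
If a linear operator $S$ is bounded on $H^{s_0}(\R^d)$ and on $H^{-s_0}(\R^d)$, then
$\norm{\Lambda^\eps S\Lambda^{-\eps}-S}_{L^2\to L^2}\le C\eps$ for $0\le\eps\le s_0$.
\end{lemm}
\begin{proof}
Let $v,v'$ be Schwartz functions.
By interpolation, the holomorphic function $t\mapsto(\Lambda^tS\Lambda^{-t}v,v')$
is bounded by $C\norm v\norm{v'}$ on the strip $\abs{\operatorname{Re}t}\le s_0$.
Subtract its value at $0$ and apply the Schwarz lemma.
\end{proof}

\begin{theo}\label{T:crit}
Let Assumption~\ref{A} hold. There is $\kappa_0\in(0,\frac18]$, depending only on $T$ and $\Omega$, with the following property.
If $0<\kappa\le\kappa_0$ and $T^*z\in H^{2+\kappa}(\Omega)$, then
\begin{equation}\label{unif}
\norm{\bar u_\alpha}_\kappa\le C\big(1+\norm{T^*z}_{H^{2+\kappa}(\Omega)}\big)\qquad\text{for all }\alpha\ge0,
\end{equation}
and \eqref{rate} holds. If $\bar u_0$ is bang-bang, then also $\norm{\bar u_\alpha-\bar u_0}_{L^1}\le C\alpha^\kappa$.
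\end{theo}
\begin{proof}
Write $\eps:=\kappa\le\min(s_0,\frac18)$. Until the last step, constants do not depend on $\eps$ or $\alpha$.
The operator $Av:=ET^*T(v|_\Omega)$ maps $H^s(\R^d)$ to $H^{2+s}(\R^d)$.
By interpolation it does so uniformly in $\abs s\le s_0$.

Let $\alpha>0$, $u:=\bar u_\alpha$, $q:=Ef-Au$ and $F:=\norm{Ef}_{2+\eps}$.
Since $q\in H^2$, formula \eqref{proj} gives $u\in H^1(\Omega)$. Hence $\norm u_\eps<\infty$ and
\begin{equation}\label{qb}
\norm q_{2+\eps}\le F+C\norm u_\eps .
\end{equation}

\emph{Use of the projection formula.}
Fix a component and a direction $e_i$. On almost every line parallel to $e_i$,
the function $w:=\partial_iq$ lies in $H^{1+\eps}(\R)$ and $u$ has bounded variation.
On the line, let $\mu$ be $\alpha^{-1}w\,dx_i$ restricted to the inactive set $\{x\in\Omega\mid a<u<b\}$.
Then $w\mu\ge0$. The remainder $\nu=Du-\mu$ consists of $\partial_ia$ and $\partial_ib$ on the active sets
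and of two jumps on $\partial\Omega$. Its total mass is bounded by a constant $C_{ab}$.

Apply Lemma~\ref{L:key} and integrate over the lines which meet $\Omega$. This gives
\[
\big(\langle D_i\rangle^{2\eps}u,-\partial_i^2q\big)\ge-C\big(\sqrt\eps\,\norm u_\eps+C_{ab}\big)\norm q_{2+\eps}.
\]
Since $t^2(1-t^{2\eps})\le C\eps$ for $0<t\le1$, we have
$0\le\xi_i^2(\jx^{2\eps}-\langle\xi_i\rangle^{2\eps})\le C\eps\jx^{2+2\eps}$.
So $\langle D_i\rangle$ may be replaced by $\Lambda$. Summing over directions and components, we obtain
\begin{equation}\label{lower}
(\Lambda^\eps u,-\Lambda^\eps\Delta q)\ge-C\big(\sqrt\eps\,\norm u_\eps+C_{ab}\big)\norm q_{2+\eps}.
\end{equation}

\emph{Use of G\aa rding's inequality.}
Put $S:=-\Delta A$ and $v:=\Lambda^\eps u$. Lemma~\ref{L:conj} applies to $S$ and to $\chi_\Omega$.
As $\Lambda^\eps\chi_\Omega\Lambda^{-\eps}v=v$, it gives $\norm{v-\chi_\Omega v}\le C\eps\norm v$.
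With Assumption~\ref{A}.3 we get
\begin{equation}\label{gard}
\begin{aligned}
(\Lambda^\eps u,\Lambda^\eps Su)&\ge(\chi_\Omega v,S\chi_\Omega v)-C\eps\norm v^2\\
&\ge(c-C\eps)\norm u_\eps^2-C\norm u^2 .
\end{aligned}
\end{equation}
Here we used $\norm{\chi_\Omega v}_{-s_0}\le C\norm u$.

\emph{Conclusion.} We have $Su=-\Delta Ef+\Delta q$. So \eqref{qb}, \eqref{lower} and \eqref{gard} imply
\[
(c-C_1\sqrt\eps)\norm u_\eps^2\le C\norm u^2+C(F+C_{ab})\norm u_\eps+CC_{ab}F ,
\]
where $c$ and $C_1$ depend only on $T$ and $\Omega$.
Choose $\kappa_0\le\min(s_0,\frac18)$ with $C_1\sqrt{\kappa_0}\le c/2$.
Since $\Uad$ is bounded in $U$, \eqref{unif} follows for $\alpha>0$, and for $\alpha=0$ by passing to the limit.
Lemma~\ref{L:rate} gives the rates.
\end{proof}

Estimate \eqref{unif} is a small gain of regularity in the spirit of Meyers \cite{Mey}.
The exponent in \eqref{rate} is the one which the unconstrained theory gives for data of this smoothness.
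Singular sets $\{q_0=0\}$ of positive measure are allowed.

\section{Necessity of the bound on the degree}

In this section $d=1$ and the bounds are $\pm1$.
We write $u\in\sign q$ if $\abs u\le1$ and $uq=\abs q$ hold almost everywhere in each component.
This is condition \eqref{opt0}.

\begin{theo}\label{T:neg}
In each of the following cases there are a bounded interval $\Omega$, a scalar symbol $g$ of degree $\beta$,
and $z\in\bigcap_sH^s(\R)$ such that, for $T=g^{1/2}(D):L^2(\Omega)\to L^2(\R)$,
the stated bound holds for all small $\alpha>0$.
\begin{enumerate}
\item Let $\frac12<\beta\le1$ and $(1-\beta)/\beta<\kappa<1$.
Then $\norm{\bar u_\alpha-\bar u_0}\ge c\,\alpha^{\kappa/2}$ with some $c>0$.
\item Let $\beta>1$, and let $\varphi\ge0$ be any function with $\varphi(\alpha)\to0$ as $\alpha\to0$.
Then $\norm{\bar u_\alpha-\bar u_0}\ge\varphi(\alpha)$.
\end{enumerate}
\end{theo}

We look for a rough control $u\in\sign q$ such that $\hat q=-G\hat u$ at high frequencies.
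This requires $u$ and $q$ to be negatively correlated there, although they have the same sign pointwise.
The first lemma provides the building block.

\begin{lemm}\label{L:prof}
Let $\gamma>1$ and $\phi:=\chi_{(-1/2,1/2)}\sign$.
There is an odd $\psi\in C_c^\infty(-\frac12,\frac12)$ with $x\psi(x)\ge0$ such that the real function
$\Psi:=-\hat\phi\,\overline{\hat\psi}$ fulfills $\Gamma:=\int_0^\infty\Psi(t)t^{2\gamma}dt>0$.
\end{lemm}
\begin{proof}
Choose an odd $\psi_0\in C_c^\infty(-\frac12,\frac12)$ with $x\psi_0\ge0$ and $\psi_0(x)=x$ near $0$.
Let $\theta\ne0$ be an even test function, scaled so that $\psi_1:=(\theta*\theta)'$ fulfills $\abs{\psi_1(x)}\le\abs x$.
For small $\delta>0$, the function $\psi:=\psi_0+\delta\psi_1(\cdot/\delta)$ has the required sign and support.
Since $\hat\phi(t)=-2i(1-\cos(t/2))/t$, the second summand contributes
\[
2\delta^{2-2\gamma}\int_0^\infty\Big(1-\cos\frac t{2\delta}\Big)\hat\theta(t)^2t^{2\gamma}\,dt
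\]
to $\Gamma$. By the Riemann--Lebesgue lemma and $\gamma>1$, this tends to $+\infty$ as $\delta\to0$.
\end{proof}

Next we superpose many copies of this block at all scales, at first with vector-valued controls.
We use the Rudin--Shapiro polynomials \cite{Rud}: if $M$ is a power of two, there are polynomials $P^1,P^2$ of degree $M-1$
with coefficients $\pm1$ such that $\abs{P^1}^2+\abs{P^2}^2=2M$ on the unit circle.

\begin{lemm}\label{L:sys}
Let $0\le\sigma<\frac12$ and $\gamma:=\beta+\sigma>1$. There is $\tau>0$ with the following property.
Put $r_n:=e^{-\tau n}$ and $\ell_n:=\omega_nr_n^{2\sigma}$, where the numbers $\omega_n>0$ fulfill
$\omega_{n+1}/\omega_n\to1$ and $\sum\ell_n<\infty$.
Then there are $m$, an $m\times m$ symbol $G$ of degree $\beta$, and bounded functions $u,q:\R\to\R^m$
supported in $[-\frac12,\frac12]$ such that:
\begin{enumerate}
\item $u\in\sign q$, and $q+G(D)u$ is smooth.
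\item For each large $n$ there are at least $\ell_n/(2r_n)$ intervals of length $r_n$
on which some component of $u$ is a translate of $\pm\phi(\cdot/r_n)$.
All these intervals are pairwise disjoint.
\end{enumerate}
\end{lemm}
\begin{proof}
\emph{Choice of $\tau$.} Take $\psi$ from Lemma~\ref{L:prof} and put $\rho:=\frac12-\sigma$. For $t>0$,
\begin{equation}\label{env}
t^{\frac12+\sigma}\abs{\hat\phi(t)}+t^{\frac12+\sigma+2\beta}\abs{\hat\psi(t)}\le C\min(t,1/t)^\rho .
\end{equation}
By convergence of Riemann sums in the variable $\log t$, we can fix $\tau$ so that
\begin{equation}\label{riem}
\sum_{n\in\mathbb Z}(r_n\xi)^{1+2\gamma}\Psi(r_n\xi)\ge\frac\Gamma{2\tau}\qquad\text{for all }\xi>0.
\end{equation}

\emph{Definition of $u$ and $q$.} We have $\ell_n/r_n\to\infty$.
For $n\ge n_0$, with $n_0$ large, let $M_n$ be the power of two with $\ell_n/2<M_nr_n\le\ell_n$.
Choose disjoint intervals $J_n\subset(0,\frac12)$ of length $M_nr_n$, and divide $J_n$ into $M_n$ equal parts.
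For $i=1,2$ let $\pi_n^i$ be the measure which places the coefficients of $P^i$, with $M=M_n$, at their midpoints.
Let $\check\pi_n^i$ be its reflection at $0$.

Fix an integer $K$, to be chosen below, and put $m:=4K$. Split the components into $K$ blocks of four.
Let $\Pi_n$ be the $\R^m$-valued measure which equals
\[
(\pi_n^1+\check\pi_n^1,\ \pi_n^1-\check\pi_n^1,\ \pi_n^2+\check\pi_n^2,\ \pi_n^2-\check\pi_n^2)
\]
in block $n\bmod K$ and vanishes in the other blocks. Then $\abs{\hat\Pi_n(\xi)}^2=8M_n$ for all $\xi$.
With $A_n:=r_n^{2\beta}\ell_n/(M_nr_n)\le2r_n^{2\beta}$, define
\[
u_n:=\Pi_n*\phi(\cdot/r_n),\quad q_n:=A_n\Pi_n*\psi(\cdot/r_n),\quad
u:=\sum_{n\ge n_0}u_n,\quad q:=\sum_{n\ge n_0}q_n .
\]
The copies do not overlap. Hence $u\in\sign q$, and property 2 holds.

\emph{Fourier transforms.} The product $\hat q^*\hat u$ is real,
because in each component $u$ and $q$ are both even or both odd.
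For large $\xi>0$ choose $k$ with $1\le r_k\xi<e^\tau$, and set $N^2:=\omega_k\xi^{-1-2\sigma}$.
From \eqref{env} and $\omega_n/\omega_k\le Ce^{\rho\tau\abs{n-k}}$ we get
\begin{equation}\label{dec}
\abs{\hat u_n(\xi)}+\xi^{2\beta}\abs{\hat q_n(\xi)}\le CNe^{-\rho\tau\abs{n-k}/2},
\end{equation}
with $C$ independent of $K$. The diagonal terms of $-\hat q^*\hat u$ are exactly
\[
-\hat q_n^*\hat u_n=8N^2\xi^{-2\beta}\,\frac{\omega_n}{\omega_k}\,(r_n\xi)^{1+2\gamma}\Psi(r_n\xi).
\]
For fixed $n-k$, the ratio $\omega_n/\omega_k$ tends to one as $\xi\to\infty$.
By \eqref{riem} and the majorant \eqref{dec}, the diagonal terms therefore sum to at least
$2(\Gamma/\tau)N^2\xi^{-2\beta}$ for large $\xi$.

A term $\hat q_n^*\hat u_{n'}$ with $n\ne n'$ vanishes unless $\abs{n-n'}\ge K$.
By \eqref{dec} we can fix $K$ so that these terms sum to at most $(\Gamma/\tau)N^2\xi^{-2\beta}$ in modulus.
Thus for $\xi\ge\xi_0$ the vectors $V:=\hat u/N$ and $W:=-\xi^{2\beta}\hat q/N$ fulfill
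\[
\abs V+\abs W\le C,\qquad W^*V\ge\Gamma/\tau .
\]

\emph{The symbol.} For $\xi\ge\xi_0$ define, by the BFGS update formula,
\[
G(\xi):=\xi^{-2\beta}\Big(\mathrm{Id}-\frac{VV^*}{\abs V^2}+\frac{WW^*}{W^*V}\Big).
\]
Then $G\hat u=-\hat q$, and the upper bound in \eqref{symb} is clear.
For $x=x^\perp+tV$ with $x^\perp\perp V$ we have
\[
\xi^{2\beta}x^*Gx=\abs{x^\perp}^2+\frac{\abs{W^*x}^2}{W^*V},\qquad
\abs t\,W^*V\le\abs{W^*x}+\abs W\abs{x^\perp}.
\]
This gives the lower bound.
Finally put $G(-\xi):=\overline{G(\xi)}$ for $\xi\ge\xi_0$, and $G:=\mathrm{Id}$ on $(-\xi_0,\xi_0)$.
Then $\hat q+G\hat u$ has compact support, which proves property 1.
\end{proof}

A matrix symbol can be reproduced by a scalar one acting on repeated copies of the components.
The construction uses Riesz products.

\begin{lemm}\label{L:scal}
Let $G$ be an $m\times m$ symbol on $\R$ of degree $\beta>\frac12$.
There are a scalar symbol $g$ of degree $\beta$ with compactly supported kernel, an integer $L$,
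and points $x_{jl}$ ($j\le m$, $l\le L$) of mutual distance at least $4$ with the following property.
If $u\in L^2(\R,\R^m)$ is supported in $[-\frac12,\frac12]$ and has components $u^j$, then
$u^\flat:=\sum_{j,l}u^j(\cdot-x_{jl})$ fulfills
\begin{equation}\label{emul}
(g(D)u^\flat)(x_{jl}+x)=(G(D)u)^j(x)\qquad\text{for }\abs x\le1 .
\end{equation}
\end{lemm}
\begin{proof}
\emph{Decomposition.} The matrices $\jx^{2\beta}G(\xi)$ lie in a compact set of positive definite matrices.
By compactness and the spectral theorem, this set lies in the interior of a convex cone
generated by finitely many matrices $ee^*$, with $e\in\mathbb C^m$ and $0<\abs e\le\frac12$.
This remains true after a small perturbation of the generators. So for large $L$ it holds for the generators
\[
G_e:=\tfrac14ee^*+L^{-1}\diag\big(1-\tfrac14\abs{e_j}^2\big).
\]
Hence $G(\xi)=\sum_eg_e(\xi)G_e$ with measurable real functions $g_e$ that fulfill bounds of the form \eqref{symb}.
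Indeed, subtract a small fixed multiple of $\sum_eG_e$ from $\jx^{2\beta}G(\xi)$,
and represent the rest by the nonnegative coefficients of least norm.
The upper bounds follow by taking traces.

\emph{Truncation.} Let $\theta\in C_c^\infty(-1,1)$ be even, with $\theta(0)=1$ and $\hat\theta\ge0$.
Let $\theta_0\in C_c^\infty(-3,3)$ be even and equal to one on $[-2,2]$.
For $R\ge3$, multiply the kernel of $g_e$ by
\[
\theta(\cdot/R)+\theta_0\,(1-\theta(\cdot/R)).
\]
This leaves the kernel unchanged on $[-2,2]$ and restricts its support to $[-R,R]$.
The first summand convolves $g_e$ with a probability density whose moments are bounded uniformly in $R$.
By Peetre's inequality it preserves \eqref{symb}, with constants independent of $R$.
The second summand tends to zero in $C_c^\infty$, so it contributes $o(1)\jx^{-2\beta}$ as $R\to\infty$.
Fix $R$ so large that the resulting real functions $\tilde g_e$ fulfill bounds of the form \eqref{symb}.

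\emph{Riesz products.} Let the $x_{jl}$ be the numbers $3^n(R+2)$, $1\le n\le mL$, and define
\[
g(\xi):=\frac1L\sum_e\tilde g_e(\xi)\prod_{j,l}\big(1+\operatorname{Re}(e_j\exp(-i\xi x_{jl}))\big).
\]
Each factor lies in $[\frac12,\frac32]$, so \eqref{symb} holds.
Expanding the product gives translations by the sums $\sum\epsilon_{jl}x_{jl}$ with $\epsilon_{jl}\in\{0,\pm1\}$.
These sums are distinct multiples of $R+2$.
So the copy at $x_{j'l'}$ affects $x_{jl}+[-1,1]$ only through the translation by $x_{jl}-x_{j'l'}$.
Its coefficient is $1$ if the two points coincide and $e_j\bar e_{j'}/4$ otherwise.
The left side of \eqref{emul} is therefore
\[
\frac1L\sum_eg_e(D)\Big(u^j+\sum_{(j',l')\ne(j,l)}\tfrac14e_j\bar e_{j'}u^{j'}\Big)(x)=\sum_e\big(g_e(D)G_eu\big)^j(x),
\]
as required. Finally replace $g(\xi)$ by $\frac12(g(\xi)+g(-\xi))$.
This takes the real part of the kernel, and preserves \eqref{emul} because $u$ and $G(D)u$ are real.
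\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:neg}]
In case 1 take $\sigma:=\kappa/(1+\kappa)\in(1-\beta,\frac12)$ and $\omega_n:=1$.
In case 2 take $\sigma:=0$; the weights $\omega_n$ are specified at the end.
Apply Lemmas~\ref{L:sys} and \ref{L:scal}.

\emph{A limit problem with smooth datum.}
Since $q+G(D)u$ is smooth, \eqref{emul} allows us to choose $f^\flat\in C_c^\infty(\R)$ such that
\[
q^\flat:=f^\flat-g(D)u^\flat\quad\text{fulfills}\quad q^\flat(x_{jl}+x)=q^j(x)\ \text{ for }\abs x\le1 .
\]
The function $q^\flat\in H^{2\beta}(\R)$ is continuous and has compact support.
Let $Z$ be the union of the intervals $x_{jl}+[-\frac12,\frac12]$.
On $Z$ we have $u^\flat\in\sign q^\flat$, and $\supp q^\flat\setminus Z$ has positive distance from $Z$.
So there are $p,v\in C_c^\infty(\R\setminus Z)$ with
\[
p\ge\abs{q^\flat}\ \text{ outside }Z,\qquad0\le v\le1,\qquad v=1\ \text{ on }\supp p .
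\]
Then $u^\flat+v\in\sign(q^\flat+p)$ on $\R$.
Let $\Omega$ be an open interval containing $Z\cup\supp v$, and put
\[
f:=f^\flat+p+g(D)v\in C_c^\infty(\R),\qquad z:=g^{-1/2}(D)f .
\]
Then $z\in\bigcap_sH^s(\R)$, $T^*z=f|_\Omega$ and $f-g(D)(u^\flat+v)=q^\flat+p$.
By \eqref{opt0}, $\bar u_0=u^\flat+v$.

\emph{A bound on the derivative.} Let $\alpha>0$, and regard $q_\alpha=f-g(D)\bar u_\alpha$ as a function on $\R$.
By \eqref{proj}, $\bar u_\alpha\in H^1(\Omega)$, so its zero extension has bounded variation.
As $g\in L^1(\R)$, the quantity $Y^2:=\int\xi^2g\abs{\hat{\bar u}_\alpha}^2d\xi$ is finite.
Moreover, $q_\alpha'$ is continuous with $\norm{q_\alpha'}_{L^\infty}\le C(1+Y)$.
Allowing for the two jumps on $\partial\Omega$, we find
\begin{align*}
\alpha\norm{\bar u_\alpha'}_{L^2(\Omega)}^2=\int_\Omega q_\alpha'\bar u_\alpha'
&\le\int_\R q_\alpha'\,dD\bar u_\alpha+2\norm{q_\alpha'}_{L^\infty}\\
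&\le(-f'',\bar u_\alpha)-Y^2+C(1+Y)\le C .
\end{align*}

\emph{The lower bound.} Let $I$ be one of the intervals of length $r_k$ from Lemma~\ref{L:sys}.2, moved into $Z$.
There $\abs{\bar u_0}=1$ and $\bar u_0$ has mean zero. Poincar\'e's inequality gives
\[
\sqrt{r_k}\le\norm{\bar u_0-(\bar u_\alpha)_I}_{L^2(I)}
\le\norm{\bar u_0-\bar u_\alpha}_{L^2(I)}+r_k\norm{\bar u_\alpha'}_{L^2(I)} .
\]
Square this and sum over all such intervals with $k\ge n$. For large $n$ we obtain
\begin{equation}\label{low}
\norm{\bar u_\alpha-\bar u_0}^2\ge\frac14\sum_{k\ge n}\ell_k-C_2\frac{r_n^2}\alpha .
\end{equation}

In case 1, take the smallest $n$ with $C_2r_n^{2-2\sigma}\le\alpha/8$.
Then the right side is at least $r_n^{2\sigma}/8\ge c\,\alpha^{\sigma/(1-\sigma)}=c\,\alpha^\kappa$.

In case 2, put $\delta_n:=\sup_{\alpha\le r_{n-1}}(\varphi(\alpha)+\sqrt\alpha)$.
Choose positive integers $N_1<N_2<\dots$ with $\delta_n\le2^{-j}$ for $n\ge N_j$, and set
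\[
\omega_n:=\sum_{j\ge1}2^{-j}N_{j+1}^{-1}e^{-n/N_{j+1}} .
\]
This sequence is summable, decreasing and log-convex, and it decays more slowly than every geometric sequence.
Hence $\omega_{n+1}/\omega_n\to1$.
For $N_j\le n<N_{j+1}$ we have $\sum_{k\ge n}\omega_k\ge2^{-j}/e\ge\delta_n/e$.
Take $n$ with $r_n<\alpha\le r_{n-1}$ in \eqref{low}. Then for small $\alpha$,
\[
\norm{\bar u_\alpha-\bar u_0}^2\ge\frac{\varphi(\alpha)+\sqrt\alpha}{4e}-C_2\alpha\ge\varphi(\alpha)^2 .\qedhere
\]
\end{proof}

By Example~\ref{ex:string}, all these counterexamples are control problems
for a vibrating string with one actuator $g_1\in L^2(\R)$ and a smooth target.

\section{The wave and the heat equation}

\begin{coro}
For each problem in Example~\ref{ex:wave} there is $\kappa_0>0$, depending only on $\Omega$ and the time grid,
such that the conclusions of Theorem~\ref{T:crit} hold whenever $0<\kappa\le\kappa_0$ and $z\in H^1(0,T_e;H^\kappa(\Omega))$.
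\end{coro}
\begin{proof}
Let $\mathcal L$ be the Dirichlet Laplacian and $\lambda:=\mathcal L^{1/2}$. For impulsive controls,
\[
(Tu)(t)=\sum_{t_j<t}\lambda^{-1}\sin((t-t_j)\lambda)u_j .
\]
Thus $T^*T=\mathcal L^{-1}R(\lambda)$, where for scalar $\lambda>0$ and $v\in\R^m$
\[
v^\top R(\lambda)v=\sum_j\int_{t_j}^{t_{j+1}}\big(\operatorname{Im}(e^{i\lambda t}c_j)\big)^2dt,
\qquad c_j:=\sum_{l\le j}e^{-i\lambda t_l}v_l .
\]
With $k_j:=t_{j+1}-t_j$, the $j$th integral lies between
$\frac12(k_j-\abs{\sin(\lambda k_j)}/\lambda)\abs{c_j}^2$ and $k_j\abs{c_j}^2$.
Also $\abs{v_j}=\abs{c_j-c_{j-1}}$ with $c_0:=0$.
Hence the symmetric matrices $R(\lambda)$ are bounded and uniformly positive definite on the spectrum of $\mathcal L^{1/2}$.
This gives parts 1 and 3 of Assumption~\ref{A}.

Part 2 follows because, for $\abs s<\frac12$, the norm $\norm{\mathcal L^{s/2}\cdot}$ is equivalent to that of $H^s(\Omega)$,
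and $\mathcal L^{-1}$ maps $H^s(\Omega)$ to $H^{2+s}(\Omega)$.
Integration by parts in time gives
\[
\mathcal L(T^*z)_j=z(t_j)-\cos((T_e-t_j)\lambda)z(T_e)+\int_{t_j}^{T_e}\cos((t-t_j)\lambda)z_t\,dt\in H^\kappa(\Omega),
\]
so $T^*z\in H^{2+\kappa}(\Omega)$.

The velocity generated by a piecewise constant control equals the displacement generated by the impulses
$u_j-u_{j-1}$, with $u_0:=0$. This is an invertible linear change of the components, so the same verification applies.
\end{proof}

Finally, Assumption~\ref{A} also holds for the heat equation with a located control
\cite[Example 2.2]{vD}, for every nonzero $g_1\in L^2$.
Let $\gamma_k$ be the coefficients of $g_1$ in an orthonormal eigenbasis of the Dirichlet Laplacian, with eigenvalues $\lambda_k$.
The kernel of $T^*T$ on $(0,T_e)$ is
\[
\sum_k\frac{\gamma_k^2}{2\lambda_k}\big(e^{-\lambda_k\abs{t-s}}-e^{-\lambda_k(2T_e-t-s)}\big).
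\]
So $T^*Tv$ is the restriction of $G(D)v^o$, where $v^o:=v-v(2T_e-\cdot)$ and
$G(\xi)=\sum_k\gamma_k^2/(\lambda_k^2+\xi^2)$ is a symbol of degree one.
The three estimates follow from this and from
\[
\norm{Tv}_H^2=\tfrac12\int G\abs{\hat v^o}^2d\xi,\qquad
(-\partial_t^2T^*Tv,v)=\tfrac12\int\xi^2G\abs{\hat v^o}^2d\xi .
\]

\end{document}
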